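# Byzantine-Resilient Decentralized Online Resource Allocation When Agents Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Byzantine attacks must cause linear dynamic regret and accumulative constraint violation when the agents differ in every period but take turns as suppliers and consumers. The answer depends on the net position $S$, the largest cumulative net supply of a benign agent along the optimal allocations. Let $L$ be the path length of these allocations and $T$ the horizon. We prove that both metrics can be sublinear if and only if $S=o(T)$ and $L=o(T)$. On every fixed network, the minimax regret is $\Theta(L+\sqrt{\min\{SL,T\}})$, and it is attained with violation $O(S\log T)$. For polynomially growing $S$ and $L$, matching lower bounds show that the logarithm is necessary with two or more resources. With one resource, it is necessary exactly when the regret is polynomially smaller than $S$. Our algorithm is deterministic and tolerates any number of Byzantine agents that leaves the benign agents connected. It exchanges cost functions, and its complexity is exponential in the number of tolerated faults.

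## I. INTRODUCTION

In decentralized online resource allocation, networked agents repeatedly decide how much of a resource to supply. They aim to meet a demand over the long run at a small total cost, while costs and demands are revealed only after each decision. Economic dispatch with renewable generation is a typical application. With reliable agents, primal-dual methods give sublinear dynamic regret and accumulative constraint violation whenever the optimal allocations vary slowly [2].

Byzantine agents [3], which send arbitrary messages, change this picture. For offline allocation, the works of [4] and [5] use robust aggregation to reach a neighborhood of the optimum. Wang, Ling, Wai and Zhi [1] treat the online problem. Their bounds on both metrics are linear in $T$ unless aggregation is exact. They argue that this is unavoidable, because heterogeneous costs cause aggregation errors that add up over time. For online consensus optimization, [6] proves linear regret for robustly aggregated gradient descent. It recovers sublinear regret for i.i.d. losses, but only against a fixed comparator.

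Resource allocation has a feature that consensus optimization lacks. Its constraint is a signed sum over time, so a surplus today cancels a deficit tomorrow. Two wind stations may have very different costs at every instant, although neither is a net supplier over a year. This raises a question: *is the obstacle heterogeneity itself, or only heterogeneity that does not average out?*

The closest techniques come from online learning with budgets. A comparator that is feasible only over the whole horizon cannot be matched [7]. The work of [8] therefore considers comparators that are feasible over short windows, and [9] considers experts with nearly paced spending. The recent work of [10] treats paced experts and several resources. Its potential is maximized over expert mixtures, and combines regret, entropy and a penalty on the spending gap between the learner and the mixture. The potential that we use within an epoch is of this type, and we claim no priority for it. These works concern a single learner with budgets. Our constraints are vector equalities, with no Slater condition, null action or bound on the multipliers.

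Our contributions are as follows.

**C1)** We give an algorithm with regret $O(L+\sqrt{\min\{SL,T\}})$ and violation $O(S\log T)$ under arbitrary Byzantine attacks. It needs no benign majority. A restart scheme keeps the regret at $O(L+\sqrt T)$ however large $S$ is. To our knowledge, these are the first simultaneously sublinear bounds for the problem of [1] that allow constant heterogeneity in every period.

**C2)** We prove lower bounds for all algorithms on all connected networks, using at most one Byzantine agent. They give the exact threshold for sublinearity, the minimax regret, and the optimal violation including its logarithmic factor. They also show that ignoring all messages can be polynomially worse.

**Paper Organization:** Section II states the problem. Sections III and IV develop an attack-free and a Byzantine-resilient algorithm. Section V presents the bounds, Section VI applies them to two cases, and Section VII concludes. The proofs are in the appendices.

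**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $(x)_+=\max\{x,0\}$. The probability simplex on a set $A$ is $\Delta(A)$, and $\mathrm{Ent}(w)=-\sum_k w_k\ln w_k$. Constants in asymptotic notation may depend on the network and on fixed exponents, but not on $T$, $L$, $S$ or the dimension $d$.

## II. PROBLEM STATEMENT

A set $\mathcal M$ of $M\ge2$ agents communicates over a known undirected graph. An unknown subset $\mathcal H$ of $H$ agents is benign. The others are Byzantine, and may collude and send different messages to different neighbors.

In period $t=1,\dots,T$, agent $i$ chooses $P_i^t\in\Omega_i\subset\mathbb R^d$. It then learns its cost function $C_i^t$ and the average demand $D^t$, and exchanges one message with each neighbor. Let $(P_i^{t*})_{i\in\mathcal H}$ be the minimum-norm solution of

$$\min_{P_i\in\Omega_i}\ \sum_{i\in\mathcal H}C_i^t(P_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal H}(P_i-D^t)=0.\tag{1}$$

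As in [1], the dynamic regret and the accumulative constraint violation are

$$R^T_{\mathcal H}=\sum_{t=1}^T\sum_{i\in\mathcal H}\big[C_i^t(P_i^t)-C_i^t(P_i^{t*})\big],\qquad V^T_{\mathcal H}=\Big\|\frac1H\sum_{t=1}^T\sum_{i\in\mathcal H}(P_i^t-D^t)\Big\|.$$

We measure an instance by its path length and its **net position**:

$$L_T=\sum_{t=2}^T\sum_{i\in\mathcal H}\|P_i^{t*}-P_i^{(t-1)*}\|,\qquad S_T=\max_{i\in\mathcal H}\max_{t\le T}\Big\|\sum_{s=1}^t(P_i^{s*}-D^s)\Big\|.$$

**Example** (Alternating wind): Two stations have $\Omega_i=[0,1]$ and $D^t=1/2$. One has cost $0$ and the other has cost $P$, and they swap roles every $n$ periods. The cheap station should always supply everything, so each station serving its own demand gives regret $T/2$. Nevertheless, $S_T\le n/2$ and $L_T\le 2T/n$.

## III. ATTACK-FREE DECENTRALIZED ONLINE RESOURCE ALLOCATION

### A. Algorithm Development

Reliable agents can follow the optimum with a short delay.

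> **Algorithm 1** (agent $i$, with an arbitrary default $o_i\in\Omega_i$)
>
> For $t=1,\dots,T$:
> 1. If $t\le M$, play $o_i$. Otherwise, solve (1) for period $t-M$ from the stored records and play the $i$th component.
> 2. Observe $C_i^t$ and $D^t$, and create the record $(i,t,\Omega_i,C_i^t)$.
> 3. Send all newly created or newly received records to the neighbors.

The diameter of a connected graph is below $M$, so every record arrives before it is needed.

### B. Vulnerability of Algorithm 1 under Byzantine Attacks

A Byzantine agent can claim to be the cheapest supplier forever, which makes the violation linear. A limit on cumulative trade stops this attack. However, the attacker can then request the resource when it is expensive for the others and return it when it is cheap. Its position stays small while the regret grows. A defense must control quantity and cost together.

## IV. BYZANTINE-RESILIENT DECENTRALIZED ONLINE RESOURCE ALLOCATION

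Each agent keeps one copy of Algorithm 1 for every possible benign set, and combines their proposals privately. The agents never need to agree on whom to trust. The inputs are bounds $L\ge L_T$ and $S\ge S_T$, a bound $b$ on the number of Byzantine agents, and a regret budget $\varrho>0$.

**Description of the candidates.** A candidate is a set of at least $M-b$ agents that induces a connected subgraph. Let $N$ be the number of candidates. Every connected graph has a non-cut vertex, so $2\le N\le\min\{2^M,(M+1)^b\}$ when $b\ge1$.

The members of candidate $k$ simulate Algorithm 1 among themselves, with $k$ in place of $\mathcal H$. They tag their messages with $k$, and accept such messages only from neighbors in $k$.

From now on, fix a benign agent $i$ and drop its index. Each candidate $k$ containing $i$ gives a proposal $u_k^t\in\Omega$ before period $t$. The default $o$ is used if the records are missing, inconsistent, invalid or infeasible. We write $\star$ for the candidate $\mathcal H$. Set

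$$\bar S=S+M+1,\qquad Q=9\bar S\sqrt{\ln N}+2\bar S.$$

**Description of the combination rule.**

**Step 1 (Screening):** The active set $A^t$ consists of the candidates $k\ni i$ such that, for all $t'\le t$,

$$\Big\|\sum_{s<t'}(u_k^s-D^s)\Big\|\le\bar S-1,\qquad\sum_{s=2}^{t'}\|u_k^s-u_k^{s-1}\|\le L+1.\tag{2}$$

**Step 2 (Accounting):** Time is divided into epochs $j=0,1,\dots$. Epoch $j$ uses

$$\varrho_j=2^j\varrho,\qquad\tau=\frac{\varrho_j}{2\ln N},\qquad\beta=\frac{\tau}{8\bar S^2}.$$

Let $g^s$ be a subgradient of $C^s$ at $P^s$ with $\|g^s\|\le1$. With sums over the periods $s\le t$ of the current epoch, define

$$r_k^t=\sum_s\langle g^s,P^s-u_k^s\rangle,\qquad z_k^t=\sum_s(P^s-u_k^s),\qquad q^t=\sum_s(P^s-D^s).$$

All three are zero when an epoch begins.

**Step 3 (Weighting):** Find $w^t\in\Delta(A^t)$ and $\lambda^t\in\mathbb R^d$ such that

$$w_k^t\propto\exp\frac{r_k^{t-1}+\langle\lambda^t,z_k^{t-1}-u_k^t\rangle}{\tau},\qquad\lambda^t=\beta\sum_kw_k^tz_k^{t-1},\tag{3}$$

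and play $P^t=\sum_kw_k^tu_k^t$. By Lemma 3, (3) is a fixed-point equation for a contraction.

**Step 4 (Restarting):** The epoch is completed as soon as $\|q^t\|\ge Q$.

**Step 5 (Repayment, only for $d=1$):** Call epoch $j$ *funded* if $\varrho_j\ge4Q$. Let $y$ be the sum of $P^s-D^s$ since the first funded epoch began. After completing a funded epoch, play $\min\Omega$ if $y>0$ and $\max\Omega$ if $y<0$, until $y$ reaches or crosses zero.

> **Algorithm 2** (benign agent $i$)
>
> In every period, run the copies of Algorithm 1 and update $A^t$ by (2).
>
> For $j=0,1,\dots$, until the horizon ends:
> 1. Reset $r$, $z$ and $q$ to zero.
> 2. Play according to (3) until $\|q^t\|\ge Q$.
> 3. If $d=1$ and epoch $j$ is funded, perform the repayment.

**Remark 1.** An agent can use up its credit $Q$ only by beating the true candidate by a definite margin. This gain pays for the doubled budget of the next epoch. The total gain is at most $T$, so there are only logarithmically many epochs. A similar use of the trivial lower bound on regret appears in [11]. Exponential weights are classical [12], and possible benign sets are enumerated for offline optimization in [13].

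## V. THEORETICAL ANALYSIS

**Assumption 1.** For each benign agent $i$ and period $t$, the set $\Omega_i$ is compact and convex with diameter at most $1$, and $\|P-D^t\|\le1$ on $\Omega_i$. The cost $C_i^t$ is convex and has a subgradient of norm at most $1$ at every point of $\Omega_i$. Problem (1) is feasible.

The bounds in Assumption 1 follow from those of [1] by rescaling.

**Assumption 2.** The graph and its subgraph induced by $\mathcal H$ are connected. At most $b$ agents are Byzantine, where $1\le b\le M-1$.

For integers $4M\le L\le T$ and $1\le S\le T/2$, let $\mathcal C(L,S)$ be the class of instances that satisfy both assumptions, $L_T\le L$ and $S_T\le S$. An instance specifies the data, the benign set and the attack.

### A. Upper Bounds

**Theorem 1.** If Assumptions 1 and 2 hold and all agents are benign, Algorithm 1 has regret at most $M(M+L_T)$ and violation at most $M$.

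**Theorem 2.** Let $\bar W=\min\{T,\,2N\bar S(2L+3)\}$ and $\varrho\ge2\sqrt{\bar W\ln N}$. On every instance of $\mathcal C(L,S)$, Algorithm 2 satisfies

$$R^T_{\mathcal H}\le H\varrho+M(H+L),\tag{4}$$

$$V^T_{\mathcal H}\le12\bar S\sqrt{\ln N}\,\log_2\Big(8+\frac{8\Gamma}{\varrho}\Big),\tag{5}$$

where $\Gamma=T$ if $d\ge2$ and $\Gamma=\min\{T,4Q\}$ if $d=1$. The right side of (5) also bounds $\|\sum_{s\le t}(P_i^s-D^s)\|$ for every benign $i$ and every $t$.

**Remark 2.** These bounds hold on every execution, so the attack may be adaptive. With $\varrho=2\sqrt{T\ln N}$, their dependence on $M$ and $b$ is polynomial.

### B. Lower Bounds

Consider any algorithm, possibly randomized, with unlimited computation and message size. Let $\mathsf R$ and $\mathsf V$ be the suprema of its expected regret and expected violation over $\mathcal C(L,S)$. Put

$$W=\min\{SL,T\},\qquad K=\Big\lfloor\min\Big\{\frac L{2M},\frac TS\Big\}\Big\rfloor\ge2,$$

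so that $W/(4M)\le KS\le W$.

**Theorem 3.** The following hold on every connected network and for every $b\ge1$.

1. $\mathsf R\ge\max\big\{\frac12\lfloor\frac L{2M}\rfloor,\ \frac18\sqrt{KS/3}\big\}$.
2. $\mathsf R\ge K(S/2-8M\mathsf V)$.
3. For each integer $1\le h\le K$, we have $M\mathsf V\ge Sh/48-2^h\mathsf R/n$. Here $n=1$ if $d=1$, and $n=\lfloor K/h\rfloor$ if $d\ge2$.
4. If the agents ignore all messages, then $\mathsf R+M\mathsf V/2\ge S\sqrt{\lfloor K/2\rfloor}/24$.

**Corollary 1.** Fix a connected network and $b\ge1$.

(a) Regret and violation can both be $o(T)$ on $\mathcal C(L,S)$ if and only if $L=o(T)$ and $S=o(T)$.

(b) The minimax regret is $\Theta(L+\sqrt W)$, and it is attained with violation $O(S\log T)$.

(c) Let $L=\Theta(T^\gamma)$ and $S=\Theta(T^\sigma)$ with $\gamma,\sigma\in(0,1)$. Put $\omega=\min\{1,\gamma+\sigma\}$, and let $\max\{\gamma,\omega/2\}\le r<\omega$. Among algorithms with regret $O(T^r)$, the optimal order of the violation is

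$$\begin{cases}\Theta(S),&d=1\text{ and }r\ge\sigma,\\ \Theta(S\log T),&\text{otherwise.}\end{cases}$$

**Remark 3.** When $S=\Theta(T)$, part (a) confirms the view of [1] in the sense that at least one metric must be linear. Heterogeneity alone does not force this. Comparing with Theorem 1, the possibility of attacks adds $\Theta(\sqrt W)$ to the regret and raises the violation from $O(1)$ to about $S$.

**Remark 4.** The proof of Theorem 3(3) uses the violation guarantee only on instances with $S_T=0$. Hence, in the logarithmic cases of (c), no algorithm can keep its regret guarantee on $\mathcal C(L,S)$ and replace $S$ by the actual $S_T$ in its violation bound.

**Remark 5.** Algorithm 2 uses more resources than the algorithms of [1], which need only gradients and exchange one dual vector per period. It transmits cost functions and solves up to $N$ convex programs per agent and period. This number is polynomial in $M$ for fixed $b$. We do not claim optimal dependence on $M$ or $b$.

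## VI. CASE STUDIES

The following cases are consequences of the theorems. We report no simulations.

### A. Case 1: Rotating Suppliers

Suppose that the stations swap roles every $\Theta(\sqrt T)$ periods, as in the Example. Such instances lie in a class with $L,S=\Theta(\sqrt T)$. The worst-case bounds for this class are as follows.

| Method | Regret | Violation |
|---|---|---|
| Robust aggregation, bounds of [1] | $O(T)$ | $O(T)$ |
| Algorithm 2, $d=1$ | $O(\sqrt T)$ | $O(\sqrt T)$ |
| Algorithm 2, $d\ge2$ | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |

The last two rows are optimal. Since each agent is nearly self-sufficient in the long run, one might try to ignore the network. By Theorem 3(4), one of the two metrics is then $\Omega(T^{3/4})$.

### B. Case 2: Stations with a Common Climate

Let the benign agents have the same set $\Omega_i$. Divide the horizon into $n=T^\gamma$ independent weather regimes of equal length, with constant data in each. Suppose that, in each regime, the benign cost functions are exchangeable given the demand.

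The minimum-norm solution of (1) respects permutations of the agents, so $\mathbb E[P_i^{t*}-D^t]=0$. Kolmogorov's inequality and a union bound give $S_T\le T\sqrt{M/(n\epsilon)}$ with probability at least $1-\epsilon$. Also, $L_T\le Mn$. For fixed $\epsilon$, Algorithm 2 therefore has regret $O(T^\gamma+\sqrt T)$ and violation $O(T^{1-\gamma/2}\log T)$ with that probability. Both are sublinear for every $\gamma\in(0,1)$.

## VII. CONCLUSIONS AND FUTURE WORK

For slowly varying optima, Byzantine agents force linear regret or violation exactly when the net position is linear. Below this threshold, we have determined the optimal regret and, for polynomial growth, the violation that accompanies it. It remains open whether the same rates are attainable with gradient feedback alone, or in time polynomial in both $M$ and $b$.

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1.** Every agent plays $u_\star^t$. The costs are $1$-Lipschitz, so summing (8) of Lemma 1 over the agents gives the regret bound. Since $\sum_i(P_i^{t*}-D^t)=0$, averaging (7) over the agents gives the violation bound. ∎

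**Proof of Theorem 2.** Fix a benign agent. Define the *excess* of a set of periods as the sum of $\langle g^t,P^t-u_\star^t\rangle$ over that set. Each term is at least $-1$.

By Lemma 4, throughout epoch $j$,

$$r_\star^t+\frac\beta2\|z_\star^t\|^2\le\varrho_j.\tag{6}$$

Thus epoch $j$ has excess at most $\varrho_j$. If it is completed at time $t$, then (9) gives $\|z_\star^t\|\ge Q-2\bar S=9\bar S\sqrt{\ln N}$. Therefore

$$\frac\beta2\|z_\star^t\|^2\ge\frac{81}{16}\tau\ln N\ge\frac52\varrho_j,$$

and the excess of the epoch is at most $-\frac32\varrho_j$. By Lemma 5, a subsequent repayment adds at most $2Q\le\varrho_j/2$. So a completed epoch and its repayment together have excess at most $-\varrho_j$.

**Bounding the regret:** Let $J$ be the last epoch started. The total excess is at most

$$\varrho_J-\sum_{j<J}\varrho_j=\varrho.$$

By convexity, $\sum_t[C^t(P^t)-C^t(u_\star^t)]\le\varrho$. Adding (8) and summing over the benign agents gives (4).

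**Bounding the violation:** The periods before epoch $J$ have excess at most $-(2^J-1)\varrho$ and at least $-T$. Hence $J+1\le\log_2(2+2T/\varrho)$. Within each epoch, $\|q^t\|\le Q+1$. For $d\ge2$, it follows that

$$\Big\|\sum_{s\le t}(P^s-D^s)\Big\|\le(Q+1)\log_2(2+2T/\varrho).$$

For $d=1$, the number of unfunded epochs is also at most $\log_2(2+8Q/\varrho)$. By Lemma 5, all later periods contribute at most $2Q$ in total.

In both cases, the norm is at most $(Q+1)\log_2(8+8\Gamma/\varrho)$. Since $\bar S\ge4$ and $N\ge2$, we have $Q+1\le12\bar S\sqrt{\ln N}$. Averaging over the benign agents gives (5). ∎

**Supporting Lemmas for the Proofs of Theorems 1 and 2**

**Lemma 1.** For every benign agent $i$ and every $t$,

$$\Big\|\sum_{s\le t}(u_\star^s-P_i^{s*})\Big\|\le M,\tag{7}$$

$$\sum_{s=1}^T\|u_\star^s-P_i^{s*}\|\le M+M\sum_{s=2}^T\|P_i^{s*}-P_i^{(s-1)*}\|.\tag{8}$$

On $\mathcal C(L,S)$, we have $\star\in A^t$. Moreover, for every $k\in A^t$ and every interval $I\subseteq[1,t]$,

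$$\Big\|\sum_{s\in I}(u_k^s-D^s)\Big\|\le2\bar S.\tag{9}$$

*Proof.* Copy $\star$ accepts no message from a Byzantine agent, and its subgraph is connected. Thus $u_\star^s=o$ for $s\le M$, and $u_\star^s=P_i^{(s-M)*}$ afterwards.

The sum in (7) telescopes to at most $M$ terms of the form $o-P_i^{s*}$. In (8), the first $M$ terms are at most $1$ each, and each increment of the optimal path enters at most $M$ later terms.

By (7), the first quantity in (2) is at most $S+M$ for $k=\star$. The second is at most $1+L$. Hence $\star$ stays active.

Finally, if $k\in A^t$, then (2) and $\|u_k^t-D^t\|\le1$ bound every prefix sum of $u_k^s-D^s$ up to time $t$ by $\bar S$. Subtracting two prefix sums gives (9). ∎

**Lemma 2.** Let $\delta^t=\max_{k\in A^t}\|u_k^t-u_\star^t\|$. Then $\sum_{t=1}^T(\delta^t)^2\le\bar W$.

*Proof.* The sum is at most $T$ because $\delta^t\le1$. Fix $k$, and let $n$ be its last active period. Put $a^t=u_k^t-u_\star^t$ and $E^t=\sum_{s\le t}a^s$. For $t\le n$, we have $\|E^t\|\le2\bar S$. Summation by parts and (2) give

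$$\sum_{t\le n}\|a^t\|^2=\langle E^n,a^n\rangle-\sum_{t<n}\langle E^t,a^{t+1}-a^t\rangle\le2\bar S(2L+3).$$

Summing over at most $N$ candidates completes the proof. ∎

In the next two lemmas, $q_k^t$ is the sum of $u_k^s-D^s$ over the periods $s\le t$ of the current epoch. Thus $z_k^t=q^t-q_k^t$. By (9), both $q_k^{t-1}$ and $q_k^t$ have norm at most $2\bar S$ for $k\in A^t$.

**Lemma 3.** System (3) has a unique solution.

*Proof.* Let $w(\lambda)$ be given by the first relation in (3), and let $\Psi(\lambda)=\beta\sum_kw_k(\lambda)z_k^{t-1}$. The Jacobian of $\Psi$ is

$$\frac\beta\tau\operatorname{Cov}_{k\sim w(\lambda)}\big(z_k^{t-1},\,z_k^{t-1}-u_k^t\big)=\frac\beta\tau\operatorname{Cov}_{k\sim w(\lambda)}\big(q_k^{t-1},\,q_k^t\big).$$

Its norm is at most $(\beta/\tau)(2\bar S)^2=1/2$. So $\Psi$ is a contraction of $\mathbb R^d$. ∎

**Lemma 4.** Inequality (6) holds at every period of epoch $j$.

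*Proof.* Define

$$F(w;r,z)=\sum_kw_kr_k+\tau\,\mathrm{Ent}(w)+\frac\beta2\Big\|\sum_kw_kz_k\Big\|^2,\qquad\Phi^t=\max_{w\in\Delta(A^t)}F(w;r^t,z^t).$$

Before the first period of the epoch, $r=0$ and $z=0$, so $F\le\tau\ln N$. We take $\tau\ln N$ as the initial value of $\Phi$.

Since $P^t=\sum_kw_k^tu_k^t$, we have $\sum_kw_k^tz_k^t=\sum_kw_k^tz_k^{t-1}=\lambda^t/\beta$. The active sets only shrink, so

$$F(w^t;r^{t-1},z^t)=F(w^t;r^{t-1},z^{t-1})\le\Phi^{t-1}.\tag{10}$$

Take any $w\in\Delta(A^t)$, and put $\nu=\|w-w^t\|_1$. By (3), the quantity $r_k^{t-1}+\langle\lambda^t,z_k^t\rangle-\tau\ln w_k^t$ does not depend on $k$. Hence the first-order terms cancel when we expand $F$ around $w^t$:

$$F(w;r^{t-1},z^t)-F(w^t;r^{t-1},z^t)=-\tau\,\mathrm{KL}(w\|w^t)+\frac\beta2\Big\|\sum_k(w_k-w_k^t)q_k^t\Big\|^2.$$

By Pinsker's inequality, the right side is at most $-\tau\nu^2/2+2\beta\bar S^2\nu^2=-\tau\nu^2/4$. Also,

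$$\sum_kw_k(r_k^t-r_k^{t-1})=\Big\langle g^t,\sum_k(w_k^t-w_k)(u_k^t-u_\star^t)\Big\rangle\le\delta^t\nu.$$

Combining these bounds with (10) gives

$$F(w;r^t,z^t)\le\Phi^{t-1}+\delta^t\nu-\frac{\tau\nu^2}4\le\Phi^{t-1}+\frac{(\delta^t)^2}\tau.$$

By Lemma 2, $\Phi^t\le\tau\ln N+\bar W/\tau$. The condition on $\varrho$ gives $\bar W/\tau\le\tau\ln N$, so $\Phi^t\le\varrho_j$. Evaluating $F$ at the vertex $\star$ gives (6). ∎

**Lemma 5.** Let $d=1$. From the first funded epoch onwards, $|y|\le2Q$. Every repayment, finished or not, has excess at most $2Q$.

*Proof.* One period changes $y$ by at most $1$. Each funded epoch therefore starts with $|y|\le1$, and has $|y|\le Q+2$ throughout.

Consider a repayment that starts with $y>0$; the other case is symmetric. During it, $y>-1$ and $P^t=\min\Omega\le u_\star^t$. By (9), $y\le Q+2+2\bar S$. The excess is at most

$$\sum_t(u_\star^t-P^t)=\sum_t(u_\star^t-D^t)-\sum_t(P^t-D^t)\le2\bar S+Q+3.$$

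Both claims follow from $2\bar S+3\le Q$. ∎

## APPENDIX B: PROOF OF THEOREM 3

Fix a non-cut vertex $m$. Each construction specifies an instance in which all agents are benign. Its *twin* has the same data, but $m$ is Byzantine and behaves exactly as it would if it were benign. Write

$$x^t=\sum_{i\ne m}(P_i^t-D^t).$$

A *block* consists of $S$ consecutive periods with constant data. We use at most $K$ blocks and place them at the end of the horizon. Before them, all costs and demands are zero. Each change of data adds at most $M$ to $L_T$. An instance with at most $K+1$ changes, and its twin, therefore have $L_T\le2MK\le L$.

**The scalar family.** Let $\Omega_i=[-\frac12,\frac12]$, embedded in the first coordinate, and let $D^t=0$. Choose $e^t\in\{-1,0,1\}$ and $|p^t|\le\frac12$, with $p^t=0$ whenever $e^t=0$. Set

$$C_m^t(P)=e^tP,\qquad C_i^t(P)=p^tP\quad(i\ne m).$$

On the feasible set of (1), the objective is $(e^t-p^t)P_m$. Thus $P_m^{t*}=-e^t/2$, which minimizes $C_m^t$, and the other agents share $e^t/2$ equally. Consequently $S_T=\frac12\max_t|\sum_{s\le t}e^s|$, which is at most $S/2$ in every use below. Lemma 6 gives

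$$\mathsf R\ge\mathbb E\sum_tp^tx^t+\frac12\,\mathbb E\Big(-\sum_tp^te^t\Big)_+.\tag{11}$$

This holds for fixed data, and hence also after averaging over random data. When $p\equiv0$, the all-benign regret is $\sum_t[e^tP_m^t+(e^t)^2/2]$, a sum of nonnegative terms.

**Proof of part 1.** First take $p\equiv0$. Fill the end of the horizon with $\lfloor L/(2M)\rfloor$ pairs of periods. On each pair, let $e$ equal $(\xi,-\xi)$ for a fresh uniform sign $\xi$. There are at most $L/M$ changes, so $L_T\le L$. The first period of each pair has expected regret $1/2$, which proves the first bound.

Next take $K$ blocks, with $e^t=(-1)^j$ on block $j$. In this construction only, let $p^t=\pm\frac12$ be drawn independently and uniformly in every period of the blocks. The optimal allocations do not depend on $p^t$, so still $L_T\le L$. Since $x^t$ is chosen before $p^t$ is revealed, the first term in (11) vanishes. A sum of $KS$ independent signs has mean absolute value at least $\sqrt{KS/3}$, by its second and fourth moments. By symmetry, the second term in (11) is at least $\frac18\sqrt{KS/3}$.

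**Proof of part 2.** Take $p\equiv0$ and $K$ blocks with $e^t=(-1)^j$ on block $j$. Let $Y^t=\sum_{s\le t}\sum_{i\in\mathcal H}(P_i^s-D^s)$, where $\mathcal H$ is either $\mathcal M$ or $\mathcal M\setminus\{m\}$.

Fix $t$, and modify the instance after period $t$ by setting all costs to zero and $D^s=\frac12$. The optimum is then $P_i^{s*}=D^s$, so the modified instance remains in $\mathcal C(L,S)$. The execution up to time $t$ is unchanged. Afterwards $P_i^s-D^s\le0$, so $(-Y^t)_+\le|Y^T|$ and $\mathbb E(-Y^t)_+\le M\mathsf V$. Using $D^s=-\frac12$ instead gives $\mathbb E(Y^t)_+\le M\mathsf V$.

Thus $\mathbb E|Y^t|\le2M\mathsf V$ for both choices of $\mathcal H$. Subtracting, we get $\mathbb E|\sum_{s\le t}P_m^s|\le4M\mathsf V$ for every $t$ in the original all-benign instance. Each of its $K$ blocks therefore has expected regret at least $S/2-8M\mathsf V$.

**Proof of part 3.** We use the double-or-nothing martingale, the standard example showing that martingale transforms [14] are unbounded in $L^1$.

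Take $h$ stages of $n$ blocks each, with $e^t=(-1)^j$ on stage $j$. The price $p^t$ is zero before the stages and constant on each stage. On stage 1 it is $\eta2^{-h}$, where $\eta$ is a uniform sign. At each later stage, it doubles or drops to zero with equal probability. Then $p$ is a martingale, $|p^t|\le\frac12$, and $\mathbb E|p^T|=2^{-h}$.

For each $j\le h$, the last stage with a nonzero price is $j$ with probability at least $2^{-j}$. On that event,

$$\Big|\sum_tp^te^t\Big|=nS\,2^{-h}\,\frac{|(-2)^j-1|}3\ge nS\,2^{-h}\,\frac{2^j}6.$$

By symmetry in $\eta$,

$$\mathbb E\Big(-\sum_tp^te^t\Big)_+\ge\frac{nSh\,2^{-h}}{12}.\tag{12}$$

*Case 1: $d=1$.* Use the scalar family with $n=1$. By (11), (12) and Lemma 7, $\mathsf R\ge2^{-h}(Sh/24-M\mathsf V)$. This implies the claim.

*Case 2: $d\ge2$.* We use a thin feasible set to magnify the price by the factor $n$. Work in the first two coordinates, written $P=(P_{[1]},P_{[2]})$. Give every agent the set

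$$\Omega=\{P:\ |P_{[1]}|+n|P_{[2]}|\le\tfrac12\}.$$

On the $l$th of the $hn$ blocks, put $v^t=(-1)^le^t$ and

$$D^t=\Big(\frac{v^t}4,\frac\eta{4n}\Big),\qquad C_m^t(P)=\Big|v^tP_{[1]}-\frac{1+\eta e^t}4\Big|,\qquad C_i^t(P)=-|p^t|v^tP_{[1]}\quad(i\ne m).$$

Assumption 1 holds. The demand lies on the face $v^tP_{[1]}+n\eta P_{[2]}=\frac12$ of $\Omega$, so every feasible allocation in (1) puts all agents on this face.

Up to a constant, the objective of (1) is $C_m^t(P_m)+|p^t|v^tP_{m,[1]}$. Since $|p^t|<1$, it is minimized exactly when $C_m^t(P_m)=0$. Therefore

$$P_m^{t*}-D^t=\Big(\frac{(-1)^l\eta}4,\,-\frac{e^t}{4n}\Big),$$

and the other agents share the opposite vector equally. The first coordinate changes sign after every block, and the second after every stage. Both have partial sums bounded by $S/4$ in absolute value, so $S_T\le S$.

In the notation of Lemma 6, $X^*=\frac14\sum_tp^te^t$. Moreover, for $i\ne m$ and all $P\in\Omega$,

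$$C_i^t(P)-C_i^t(D^t)=|p^t|\big(\tfrac14-v^tP_{[1]}\big)\ge|p^t|\big(n\eta P_{[2]}-\tfrac14\big)=np^t\big(P_{[2]}-D^t_{[2]}\big).$$

Thus $X\ge n\sum_tp^tx^t_{[2]}$. All data up to time $t$ are determined by $p^1,\dots,p^t$, so Lemma 7 applies. Together with Lemma 6 and (12), it gives

$$\mathsf R\ge n2^{-h}\Big(\frac{Sh}{48}-M\mathsf V\Big),$$

which is the claim.

**Proof of part 4.** We use random-walk prices, as in the lower bound of [9]. Let $n=\lfloor K/2\rfloor$ and $a=\lceil\sqrt{2n}\rceil\le3\sqrt n$. Take independent uniform signs $\xi_1,\dots,\xi_n$. Let $Z_j$ start at $Z_0=0$, move by $\xi_j/(2a)$ at step $j$, and stop on reaching $\pm\frac12$.

Use the scalar family with $n$ pairs of blocks. In pair $j$, let $(p,e)=(Z_{j-1},\xi_j)$ on the first block and $(p,e)=(Z_j,-\xi_j)$ on the second. Then

$$-\sum_tp^te^t=S\sum_j\xi_j(Z_j-Z_{j-1}),$$

which is $S/(2a)$ times the number of moves of the walk. By Kolmogorov's inequality, the walk makes all $n$ moves with probability at least $1/2$. The second term in (11) is thus at least $Sn/(8a)\ge S\sqrt n/24$.

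When messages are ignored, $x^t$ depends only on past prices and the algorithm's randomness. The price is a martingale in its own filtration. By Lemma 7, the first term in (11) is at least $-M\mathsf V/2$. ∎

**Supporting Lemmas for the Proof of Theorem 3**

**Lemma 6.** Consider an all-benign instance in which the agents $i\ne m$ have the same linear cost $C^t$ and the same feasible set, which contains $D^t$. Then its twin has optimum $P_i^{t*}=D^t$ and $S_T=0$.

Suppose further that both instances lie in $\mathcal C(L,S)$, and that $P_m^{t*}$ minimizes $C_m^t$ over $\Omega_m$. Define

$$X=\sum_t\sum_{i\ne m}\big[C^t(P_i^t)-C^t(D^t)\big],$$

and let $X^*$ be the same sum evaluated at the all-benign optimum. Then

$$\mathsf R\ge\mathbb EX+(-X^*)_+,\qquad\mathbb E\Big\|\sum_tx^t\Big\|\le M\mathsf V.$$

*Proof.* In the twin, all feasible allocations have the same cost, and the one of minimum norm is $P_i=D^t$. Hence the twin has regret $X$ and violation $\|\sum_tx^t\|/(M-1)$.

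In the all-benign instance, agent $m$ has nonnegative regret, so the total regret is at least $X-X^*$. The two executions have the same distribution. Taking the larger of the two expected regrets proves the first inequality, and the violation of the twin gives the second. ∎

**Lemma 7.** Draw an instance as in Lemma 6 at random, independently of the algorithm's randomness. Let $(p^t)$ be a bounded martingale determined by the instance. Let $\chi^t$ be a fixed coordinate of $x^t$, and suppose that it depends only on $p^1,\dots,p^t$ and the algorithm's randomness. Then

$$\mathbb E\sum_tp^t\chi^t\ge-M\mathsf V\,\mathbb E|p^T|.$$

*Proof.* The martingale property gives $\mathbb E[p^t\chi^t]=\mathbb E[p^T\chi^t]$. The left side therefore equals $\mathbb E[p^T\sum_t\chi^t]$. Condition on the instance and apply the second inequality of Lemma 6. ∎

## APPENDIX C: PROOF OF COROLLARY 1

(a) Take $\varrho=\max\{S,2\sqrt{T\ln N}\}$ in Theorem 2. The regret is $O(L+S+\sqrt T)$ and the violation is $O(S\log(8+8T/S))$. Both are $o(T)$ when $L$ and $S$ are.

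Conversely, Theorem 3(1) forces $L=o(T)$. Theorem 3(2) shows that either $\mathsf V\ge S/(32M)$ or $\mathsf R\ge KS/4$, which forces $S=o(T)$.

(b) Take $\varrho=2\sqrt{\bar W\ln N}$, and note that $\bar W=O(W)$. The lower bound is Theorem 3(1).

(c) For the upper bounds, take $\varrho$ to be a sufficiently large multiple of $T^r$. If $d=1$ and $r\ge\sigma$, then $\Gamma/\varrho=O(1)$, so (5) is $O(S)$. In all cases it is $O(S\log T)$.

For the lower bounds, $KS=\Theta(T^\omega)$ and $\mathsf R=o(T^\omega)$. Theorem 3(2) then gives $\mathsf V=\Omega(S)$.

In the logarithmic cases, apply Theorem 3(3) with $h=\lfloor c\log_2T\rfloor$. Take $c=(\sigma-r)/2$ if $d=1$, and $c=(\omega-r)/2$ if $d\ge2$. Since $K$ grows polynomially, $h\le K$ for large $T$. In both cases $2^h\mathsf R/n=o(S)$, so $\mathsf V=\Omega(S\log T)$. ∎
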